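\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ao}{A^{\circ}}
\allowdisplaybreaks

\title{Finite-time blow-up in a drilling model with distributed friction dynamics:
a logarithmic threshold for unilateral and affine contact loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines how far global well-posedness of the hydraulic-structural drilling model of Romano and Aamo extends to curved wells, where the bristle friction force is multiplied by a tension-dependent normal load. The pipes are uniform, the drag is linear, and sound is slower in the mud than in the string. First, all solutions are shown to be global if the friction coefficient $\mu$ has a nondecreasing majorant $\bar\mu$ with $\int^\infty \mathrm{d}v/(v\bar\mu(v))=\infty$. This permits logarithmic growth in the sliding velocity. The main result shows that no higher power of the logarithm is permitted when the load is the positive part of the original expression. If $\mu\ge c\log^\gamma(2+|v|)$ with $\gamma>1$, there is a $C^\infty$ well, arbitrarily close to a straight one, in which a large but bounded and continuous rig velocity drives the system from rest to blow-up. This applies to Coulomb-viscous friction, whose regularised memoryless version is globally well-posed in the same well. Finally, for the original affine load and an even, spatially uniform coefficient that is nondecreasing in $|v|$, the integral condition is shown to be necessary and sufficient in every well containing a circular bend.
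\end{abstract}

\section*{Keywords}
Drillstring dynamics; friction memory; finite-time blow-up; Osgood condition; semilinear hyperbolic systems

\section{Introduction}

The heave of a floating rig sends axial waves along the drillstring and pressure waves through the mud. Distributed models of this process were developed in \cite{Landet,StreckerMud}. In a curved well, the force that presses the string against the wall depends on the effective tension \cite{Sheppard}, so each axial wave changes the friction that acts on it.

Romano and Aamo \cite{RA} recently coupled such a model with a distributed \emph{friction with bristle dynamics} (FrBD) law, which has memory and is passive at constant load \cite{FrBD,FrBDvisc}. They proved local well-posedness in the space of continuous functions, and global well-posedness when the source terms of the \emph{partial differential equations} (PDEs) grow at most linearly \cite[Theorems~3.1 and~3.2]{RA}. The latter hypothesis excludes every curved well, because curvature produces the product of the friction state and the stress. Their Remark~3.1 identifies this feedback as the main obstacle, but leaves open whether it can destroy a solution. Their bound on the friction states \cite[Lemma~3.1]{RA} allows the friction coefficient to grow linearly with the velocity, as it does for Coulomb-viscous friction. It is therefore natural to ask whether global existence holds in that class.

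Two earlier results point in opposite directions. For a one-dimensional wave equation with memoryless dissipative friction, the Riemann variables obey a supremum bound; see Haraux \cite{Haraux}. On the other hand, purely elastic bristles under an affine load produce the nonlinearity of the hyperbolic Burgers equation, for which Escudero \cite{Escudero} proved blow-up. That equation has no slip, and its load is allowed to be negative. Neither result decides what happens for slipping bristles under a nonnegative load.

The present paper makes three contributions, all for uniform pipes with linear drag (Assumption~\ref{ass}). First, global well-posedness is extended to all $C^1$ wells under a condition of Osgood type \cite{Osgood} on the friction coefficient. Second, and principally, the logarithmic growth allowed by this condition is shown to have the optimal exponent under a nonnegative, unilateral load. The counterexample starts from static equilibrium, is driven only by the rig, and retains gravity, mud coupling, drag and all the viscoelastic branches. Third, for the affine load, monotone coefficients and a circular bend, the Osgood condition is shown to be exact.

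The main counterexample is a cascade of ever thinner pulses, each amplified in the wake of its predecessor. Cascades of this general kind were used for fluid equations by C\'ordoba, Mart\'inez-Zoroa and Zheng \cite{CMZ}; see also \cite{CFM}. The input is found by prescribing a wave away from the actuator and integrating back along its characteristic, as in the control design of Strecker and Aamo \cite{StreckerAamo}. The ingredients specific to this paper are the amplification mechanism, a bound on the remains of the old pulses, and a proof that the resulting input is continuous.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:results} states and discusses the results, and Sect.~\ref{sec:concl} lists what remains open. All proofs are collected in Appendix~\ref{app}.

\subsection*{Notation}
For $r\in\mathbb{R}$, $r_\pm\triangleq\max\{\pm r,0\}$, and $j\wedge k\triangleq\min\{j,k\}$. The letters $C$ and $c$ denote positive constants that may change from line to line. The relation $f\asymp g$ means $cg\le f\le Cg$.

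\section{Model}\label{sec:model}

The model of \cite[Sect.~2]{RA} is considered under the following standing hypothesis.

\begin{assumption}\label{ass}
The cross-sections and bristle parameters are constant. The viscous drags are linear in the relative velocities, as in the laminar regime. Sound is slower in the mud than in the string. The pipe is open or closed ($k_{\rm bit}=0$), and the surface pressure is atmospheric.
\end{assumption}

\subsection{Drillstring and fluid dynamics}
Let $x\in[0,L]$ be the arc length from the rig and $\theta\in C^1([0,L])$ the inclination. In the symbols of \cite{RA}, time is multiplied by $\sqrt{E/\rho_{\rm s}}$, and the string and mud velocities $v,v_\iota$ are measured in units of $\sqrt{E/\rho_{\rm s}}/\bar k_0$. The stress and pressures are replaced by $e\triangleq\bar k_0(\sigma-\sigma^\star)/E$ and $e_\iota\triangleq-\bar k_0(p_\iota-p^\star_\iota)/\beta$, where a star denotes static equilibrium. The index $\iota={\rm p,a,b}$ refers to the pipe, the annulus and the bottom hole, the last of which occupies its own interval. The PDEs become
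\begin{subequations}\label{eq:pde}
\begin{align}
\partial_tv&=\partial_xe+\cN(n)f+\sum_{\iota={\rm p,a}}a_\iota(v_\iota-K_\iota v), & \partial_te&=\partial_xv,\\
\partial_tv_\iota&=c_{\rm f}^2\,\partial_xe_\iota-d_\iota(v_\iota-K_\iota v), & \partial_te_\iota&=\partial_xv_\iota,
\end{align}
\end{subequations}
with constants $a_\iota,d_\iota,K_\iota\ge0$, $K_{\rm b}=0$ and $0<c_{\rm f}<1$.

\subsection{Friction dynamics and normal load}
After a linear rescaling of the Kelvin-Voigt states, the FrBD law reads
\begin{equation}\label{eq:frbd}
\partial_tf=-v-\frac{|v|_\varepsilon}{\mu(v,x)}f-\sum_l\beta_l(f-y_l),\qquad
\partial_ty_l=\frac{f-y_l}{T_l}.
\end{equation}
The sum is finite and may be empty, $\beta_l,T_l>0$, and $|v|_\varepsilon=\sqrt{v^2+\varepsilon}$ with $\varepsilon\ge0$. The coefficient $\mu\ge\mu_{\min}>0$ is continuous, and locally Lipschitz in $v$ uniformly in $x$.

The expression for the normal load in \cite{RA} becomes
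\begin{equation}\label{eq:load}
n=n_0(x)+\theta'(x)\bigl(e+r_{\rm p}e_{\rm p}-r_{\rm a}e_{\rm a}\bigr),\qquad
n_0=g_0\Bigl(\sin\theta+\theta'\int_x^L\cos\theta\Bigr),
\end{equation}
where $r_{\rm p},r_{\rm a}>0$ are constants and $g_0$ is the scaled buoyant weight. The load is declared nonnegative in \cite{RA}, whereas \eqref{eq:load} changes sign for large states. A global theory must therefore specify the function $\cN$ in \eqref{eq:pde}. Three choices are natural:
\begin{itemize}
\item the \emph{affine} load $\cN(n)=n$, which takes the formula literally;
\item the \emph{unilateral} load $\cN(n)=n_+$, for which the string lifts off the wall;
\item the \emph{two-sided} load $\cN(n)=|n|$, for which it presses on the opposite wall.
\end{itemize}

\subsection{Boundary conditions}
At the rig, $v(0,t)=v_{\rm rig}(t)$ and $e_{\rm p}(0,t)=e_{\rm a}(0,t)=0$. At the bit and at the bottom, the open and closed configurations express the incoming Riemann variables as linear functions of the outgoing ones \cite[Appendix~B.2]{RA}. No other property of these conditions is used. Static equilibrium is the zero state.

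\section{System in Riemann variables and main results}\label{sec:results}

\subsection{Riemann variables}
The down-going and up-going waves in the string are $w\triangleq(v-e)/2$ and $u\triangleq(v+e)/2$. They satisfy
\begin{equation}\label{eq:riemann}
(\partial_t+\partial_x)w=(\partial_t-\partial_x)u=\frac12\cN(n)f+\frac12\sum_{\iota={\rm p,a}}a_\iota(v_\iota-K_\iota v).
\end{equation}
The mud variables $v_\iota\mp c_{\rm f}e_\iota$ travel with speeds $\pm c_{\rm f}$ and have linear sources.

A \emph{solution} is a continuous function that satisfies the equations after integration along the characteristics. The data are \emph{admissible} if the initial state is continuous, $v_{\rm rig}$ is bounded and continuous, and the boundary conditions hold at $t=0$. For Lipschitz $\cN$ and admissible data, \cite[Theorem~3.1]{RA} gives a unique solution on a maximal interval $[0,t_{\max})$. If $t_{\max}<\infty$, its supremum norm tends to infinity as $t\uparrow t_{\max}$. The system is called \emph{globally well-posed} if $t_{\max}=\infty$ for all admissible data.

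\subsection{Global well-posedness}
The first result covers all three loads and, in particular, every bounded friction coefficient.

\begin{theorem}[Global existence in curved wells]\label{thm:global}
Let Assumption~\ref{ass} hold and let $\cN$ be globally Lipschitz. Suppose that $\mu(v,x)\le\bar\mu(|v|)$, where $\bar\mu$ is nondecreasing and
\begin{equation}\label{eq:osgood}
\int_1^\infty\frac{\mathrm{d}v}{v\,\bar\mu(v)}=\infty.
\end{equation}
Then \eqref{eq:pde}--\eqref{eq:load} is globally well-posed for every $\theta\in C^1([0,L])$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:global}.\end{proof}

Without friction memory, a nonnegative load allows much faster growth. The next statement, included for comparison, adapts the classical supremum bound mentioned in the introduction.

\begin{proposition}[Memoryless friction]\label{prop:static}
Let Assumption~\ref{ass} hold, let $\cN\ge0$ be Lipschitz, and let $\theta'$ vanish near $x=0$ and $x=L$. Suppose that $\varepsilon>0$ and $\mu(v,x)\le C(1+|v|)$. If \eqref{eq:frbd} is replaced by its steady state $f=-\mu(v,x)v/|v|_\varepsilon$, the system is globally well-posed.
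\end{proposition}
\begin{proof}See Appendix~\ref{app:global}.\end{proof}

\subsection{Finite-time blow-up}
Condition \eqref{eq:osgood} holds for $\bar\mu(v)=C\log(2+v)$. The main theorem shows that the exponent of the logarithm cannot be raised.

\begin{theorem}[Blow-up from rest under a nonnegative load]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\cN(n)=n_+$. Suppose that, for some $c_0>0$ and $\gamma>1$,
\begin{equation}\label{eq:superlog}
\mu(v,x)\ge c_0\log^\gamma(2+|v|),\qquad (v,x)\in\mathbb{R}\times[0,L].
\end{equation}
Then every $C^\infty$ neighbourhood of every constant inclination $\theta_0$ contains an inclination $\theta$, constant near both ends, with the following property. There is a bounded continuous $v_{\rm rig}$, with $v_{\rm rig}(0)=0$, for which the solution starting from static equilibrium has $t_{\max}<L$. The velocity $v$ of this solution is unbounded.
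\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Since the wave speed in the string is one, the singularity forms before the first wave reaches the bit.

Informally, the mechanism is as follows. Call the time integral of $|w|$ across a thin down-going pulse its \emph{mass}. If the pulse is tall enough, \eqref{eq:superlog} makes the bristles respond almost elastically, so the pulse shifts $f$ by its mass. In a bend, pulses of one sign press on the wall. Pulses of the other sign lift off and deflect the bristles at no cost. A pressing pulse that follows a lifted pulse of mass $M$ has a mass $m$ that obeys, approximately,
\[
\frac{\mathrm{d}m}{\mathrm{d}x}=\frac{|\theta'|}{4}\,m\,(2M-m),
\]
and therefore approaches $2M$. Reversing the curvature exchanges the roles of the two signs, so a sequence of alternating bends can nearly double the mass at each step.

Two difficulties have to be overcome. Old pulses decay only algebraically, and their remains could double at each step too, eventually cancelling the cascade. Moreover, infinitely many pulses must originate from one continuous input. Both difficulties are resolved by interlacing strong bends with much weaker ones.

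For the affine load, a travelling wave gives the exact condition in a single bend.

\begin{theorem}[Blow-up under the affine load]\label{thm:affine}
Let Assumption~\ref{ass} hold and let $\cN(n)=n$. Suppose that, on some open interval, $\theta'$ is a nonzero constant and $\mu=\mu(v)$ is independent of $x$. If $\mu$ is nondecreasing on $[0,\infty)$ and $\int_1^\infty\mathrm{d}v/(v\mu(v))<\infty$, there are $C^1$ initial data supported in that interval for which $t_{\max}<\infty$ with $v_{\rm rig}=0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:affine}.\end{proof}

Combining the three theorems gives two thresholds.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item Let $\cN(n)=n_+$ and $\mu\asymp\log^\gamma(2+|v|)$ with $\gamma\ge0$. The system is globally well-posed in every $C^\infty$ well if and only if $\gamma\le1$.
\item Let $\cN(n)=n$ and $\mu=\bar\mu(|v|)$ with $\bar\mu$ nondecreasing. In a $C^1$ well containing a circular bend, the system is globally well-posed if and only if \eqref{eq:osgood} holds.
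\end{enumerate}
\end{corollary}

\begin{remark}[Role of friction memory]
Take $\mu=\mu_1+\mu_2|v|_\varepsilon$ with $\mu_1,\mu_2,\varepsilon>0$. This law satisfies the growth condition of \cite[Lemma~3.1]{RA} as well as \eqref{eq:superlog}. In the well of Theorem~\ref{thm:main}, its memoryless version is globally well-posed by Proposition~\ref{prop:static}, whereas its FrBD version blows up. Thus passivity at constant load, a nonnegative load and small curvature do not together replace the linear growth hypothesis of \cite[Theorem~3.2]{RA}.
\end{remark}

\begin{remark}[Scope of the examples]
In Theorem~\ref{thm:main}, the input is very large and is only shown to be continuous, and the curvature changes sign infinitely often. In Theorem~\ref{thm:affine}, the load is negative along the travelling wave. The examples limit what can be proved about the equations; they are not predictions for realistic sea states.
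\end{remark}

\section{Conclusions}\label{sec:concl}

For uniform pipes with linear drag, global well-posedness of the FrBD drilling model extends to curved wells under the Osgood condition \eqref{eq:osgood}. Among powers of the logarithm, the first is critical for both the unilateral and the affine load. In the unilateral case the singularity is caused by friction memory: the bristles are deflected while unloaded and release the deflection under load.

Several questions are not settled here. These include blow-up for the two-sided load and for turbulent drag. For the unilateral load, they include smooth inputs, wells with finitely many bends, and coefficients that violate \eqref{eq:osgood} but grow more slowly than every $\log^\gamma$ with $\gamma>1$.

\appendix
\section{Technical results}\label{app}

\subsection{Global well-posedness}\label{app:global}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
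Let $\mathcal W(t)$ be one plus the supremum of the moduli of all Riemann variables up to time $t$, so that $|v|\le2\mathcal W$. Since $|v|\le|v|_\varepsilon$, the box $\max\{|f|,|y_l|\}\le K$ is invariant for \eqref{eq:frbd} as long as $\mu\le K$. Hence
\begin{equation}\label{eq:fbound}
\max\{|f|,|y_l|\}\le\max\Bigl\{C,\ \sup_{t'\le t}\mu(v(x,t'),x)\Bigr\},
\end{equation}
where $C$ depends on the initial state. All PDE sources are therefore bounded by $C\bar\mu(2\mathcal W)\mathcal W$.

Let $h_0$ be the shortest transit time of the four lines. Over a time $h\le h_0$, tracing characteristics backwards involves at most one reflection. Thus, for some $C_1\ge1$ depending on the data,
\[
\mathcal W(t+h)\le C_1\mathcal W(t)+C_1h\,\bar\mu\bigl(2\mathcal W(t+h)\bigr)\mathcal W(t+h).
\]
If $t_{\max}<\infty$, then $\mathcal W$ is unbounded by \eqref{eq:fbound}. Let $t_i$ be the first time at which it equals $\mathcal W_i\triangleq(2C_1)^i\mathcal W(0)$. The last inequality gives
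\[
t_{i+1}-t_i\ge\min\bigl\{h_0,\ 1/(2C_1\bar\mu(2\mathcal W_{i+1}))\bigr\}.
\]
The sum of these numbers diverges by \eqref{eq:osgood}, which is a contradiction.
\end{proof}

For any $\mu$, boundedness of $v$ implies boundedness of $f$ by \eqref{eq:fbound}, and the same argument then excludes blow-up. Hence $v$ is unbounded whenever $t_{\max}<\infty$.

\begin{proof}[Proof of Proposition~\ref{prop:static}]
The friction term in \eqref{eq:riemann} is now $-q(w+u)$ with $q\ge0$. Choose $h\le h_0$ so that $\theta'=0$ within distance $2h$ of both ends, and consider a time interval $[t_0,t_0+h]$.

In the trapezoid $t-t_0\le x\le L-(t-t_0)$, no backward characteristic meets a boundary. Suppose that the modulus of a Riemann variable first reaches the barrier $\mathcal W(t_0)\eu^{K(t-t_0)}$ at a point of the trapezoid. If that variable is $w$, then $|w|\ge|u|$ there, so friction does not increase $|w|$. The same holds for $u$. All other sources are linear, so the barrier cannot be reached if $K$ is large.

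Every remaining point has its domain of dependence in the bottom hole or within distance $2h$ of the ends. There the sources grow at most linearly. Hence $\mathcal W\le C\mathcal W(t_0)$ on the whole time interval, which excludes blow-up.
\end{proof}

\subsection{Blow-up under the unilateral load}\label{app:main}

The construction depends on a large multiple $J$ of four. Constants are independent of $J$ and of the indices $i,j,k\ge J$. The symbol $o(1)$ denotes a quantity that tends to zero as $J\to\infty$, uniformly in these indices and in all variables. Inequalities are asserted for sufficiently large $J$.

\subsubsection{Construction}

\paragraph{Characteristic coordinates.}
Put $a\triangleq a_{\rm p}K_{\rm p}+a_{\rm a}K_{\rm a}$. Multiply all unknowns by $\eu^{ax/2}$, keeping their names; this removes the drag term proportional to $w$ from the equation for $w$. Set
\[
\kappa\triangleq\tfrac14\theta'\eu^{-ax/2},\qquad b\triangleq\tfrac12n_0,\qquad s\triangleq t-x,
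\]
and call $s$ the \emph{phase}. Let $Y=(u,Y_1,\dots,Y_4)$, where the $Y_i$ are the Riemann variables of the pipe and the annulus. In the coordinates $(s,x)$,
\begin{subequations}\label{eq:char}
\begin{align}
\partial_xw&=Nf+O(|Y|),\qquad N\triangleq\bigl(2\kappa(\zeta-w)+b\bigr)_+,\label{eq:w}\\
2\partial_su-\partial_xu&=Nf+O(|w|+|Y|),\label{eq:u}\\
\partial_sY_i+c_i\partial_xY_i&=O(|w|+|Y|),\label{eq:Y}\\
\partial_sf&=-(w+u)-gf-\textstyle\sum_l\beta_l(f-y_l),\qquad\partial_sy_l=(f-y_l)/T_l.\label{eq:f}
\end{align}
\end{subequations}
Each $O$-term is a fixed linear form in the indicated variables, and $\zeta-u$ is a fixed linear form in $Y_1,\dots,Y_4$. Since $c_{\rm f}<1$, the slopes satisfy $c_i>-1/2$. By \eqref{eq:superlog}, the slip rate $g=|v|_\varepsilon/\mu$ obeys
\begin{equation}\label{eq:g}
0\le g\le C\,\frac{1+|w+u|}{\log^\gamma(2+|w+u|)}.
\end{equation}

\paragraph{Parameters.}
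Let $\lambda\triangleq(2.001^3\cdot1.99)^{1/4}\in(1.99,2)$. Choose $\varrho<1$ with $\varrho\lambda>1$ and $2\varrho>2^{1/\gamma}$. Next choose $B$ with
\[
\max\bigl\{2^{1/\gamma},\,2\varrho^{\log2/\log\lambda}\bigr\}<B<2\varrho.
\]
By continuity, there are $\Lambda\in(\lambda,2)$ and $\Gamma\in(2,3)$ such that
\begin{equation}\label{eq:params}
\Gamma<B^\gamma,\qquad \Gamma\varrho^{\log\Gamma/\log\lambda}<B<\Lambda\varrho.
\end{equation}
Define
\[
M_j\triangleq\Lambda^j,\qquad\omega_j\triangleq\exp(-B^j),\qquad\delta_j\triangleq\exp(-3^j).
\]
Let $R_J\triangleq\lambda^J$. For $k>J$, let $R_k\triangleq1.99R_{k-1}$ if $4\mid k$, and $R_k\triangleq2.001R_{k-1}$ otherwise. Then $R_k\asymp\lambda^k=o(M_k)$.

\paragraph{The well.}
Put $x_J\triangleq L/2$, $x_k\triangleq x_{k-1}+k^{-2}$ and $x_\infty\triangleq\lim x_k$. For $k>J$, the \emph{bend} $Z_k\triangleq[x_{k-1},x_k]$ is called \emph{strong} if $k\equiv1,2\pmod4$ and \emph{weak} otherwise. Let $\Theta_k\triangleq\varrho^k$ for strong bends and $\Theta_k\triangleq10/R_{k-1}$ for weak ones. In both cases
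\begin{equation}\label{eq:Theta}
10/R_{k-1}\le\Theta_k\le\varrho^k,\qquad M_k\Theta_k\ge(\Lambda/\lambda)^k.
\end{equation}
Fix $\chi\in C^\infty(\mathbb{R})$ that is nonnegative, supported in $[0,1]$, of integral one, symmetric about $1/2$ and nondecreasing on $[0,1/2]$. Set
\[
\kappa(x)\triangleq(-1)^{k+1}k^2\Theta_k\,\chi\bigl(k^2(x-x_{k-1})\bigr)\quad\text{on }Z_k,
\]
and $\kappa\triangleq0$ elsewhere. The derivative of order $r$ is $O(\varrho^kk^{2r+2})$ on $Z_k$. Hence $\theta\triangleq\theta_0+4\int_0^x\kappa(x')\eu^{ax'/2}\dd x'$ is smooth and tends to $\theta_0$ in $C^\infty$ as $J\to\infty$. In particular, $\kappa$, $\kappa'$ and $b$ are uniformly bounded.

\paragraph{The pulses.}
Put $s_J\triangleq0$, $s_{j+1}\triangleq s_j+\delta_j+\omega_j$ and $S\triangleq\lim s_j$, so that $S-s_j\le3\omega_j$. The interval $I_j\triangleq[s_j,s_{j+1}]$ consists of a \emph{ramp} of length $\delta_j$ followed by a \emph{core} of length $\omega_j$. Define continuous functions $X,P$ on $[0,S)$ by
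\[
X=x_j,\quad P=(-1)^jM_j/\omega_j\quad\text{on the core of }I_j,
\]
by $X(0)=x_J$ and $P(0)=0$, and by linear interpolation on the ramps. System \eqref{eq:char} is to be solved for $0\le s<S$ and $0\le x\le L-s/2$. The states $Y,f,y_l$ vanish at $s=0$, the mud boundary conditions hold at $x=0$, and the rig condition is replaced by
\begin{equation}\label{eq:data}
w(s,X(s))=P(s).
\end{equation}

For each $s$, \eqref{eq:w} is an ordinary differential equation in $x$ that is globally Lipschitz in $w$. With \eqref{eq:data}, it determines $w(s,\cdot)$ as a function of $(Y,f)(s,\cdot)$, Lipschitz on bounded sets in the supremum norm. The other equations, integrated along their characteristics, are then Volterra equations in $s$. The contraction principle gives a unique continuous solution on some interval of phases, and it can be continued within $[0,S)$ as long as $Y,f,y_l$ remain bounded.

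\paragraph{Bootstrap hypothesis.}
Suppose that the solution exists for $s\le\bar s<S$. Until the end of Lemma~\ref{lem:close}, all phases and all integrals over phases are restricted to $s\le\bar s$. Define the masses of the intended and of the opposite sign,
\[
m_j(x)\triangleq\int_{I_j}\bigl((-1)^jw\bigr)_+\dd s,\qquad
\check m_j(x)\triangleq\int_{I_j}\bigl((-1)^jw\bigr)_-\dd s.
\]
Assume that, for all $j$ and $x$,
\begin{equation}\label{eq:H}
|Y|\le\Gamma^{3j}\ \text{on }I_j,\qquad m_j\le\Gamma^j,\qquad\check m_j\le2^{-j},\qquad
m_j\le2^{-j}\ \text{if }j>J\text{ and }x\le x_{j-1}.
\end{equation}
This holds for $\bar s=0$. Lemmas~\ref{lem:red}--\ref{lem:close} are proved under \eqref{eq:H}, and the last of them improves it.

\subsubsection{Preliminary bounds}

\begin{lemma}[Nearly elastic response]\label{lem:red}
Let $s\in I_j$ and $x\le x_k$, where $k=\infty$ is allowed and then means that $x$ is arbitrary. Then
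\begin{gather}
|f|+\textstyle\sum_l|y_l|\le C\Gamma^{j\wedge k},\qquad|Y|\le C\Gamma^{2(j\wedge k)},\qquad
|Y_i|\le C\bigl(1+\int_0^s|w|\dd s'\bigr),\label{eq:crude}\\
f=-\int_0^sw\dd s'+o(1)\Bigl(1+\int_0^s|w|\dd s'\Bigr),\label{eq:elastic}\\
\partial_xw=2(\kappa w)_-f+O\bigl(\Gamma^{3(j\wedge k)}\bigr),\label{eq:wred}
\end{gather}
where the integrals are taken at fixed $x$. The integral of $|w|$ over the ramp of $I_j$ is at most $\omega_j$.
\end{lemma}

\begin{proof}
Since $g\ge0$, Eq.~\eqref{eq:f} gives $\max\{|f|,|y_l|\}\le\int_0^s|w+u|$. By \eqref{eq:H}, $\int|Y|\dd s=o(1)$ and $\int_0^s|w|\le C\Gamma^{j\wedge k}$. This proves the first bound.

Split $I_j$ according to whether $|w+u|\le\omega_j^{-1/2}$. Then \eqref{eq:g} yields
\begin{equation}\label{eq:slip}
\int_{I_j}g\dd s\le C\omega_j^{1/2}+C(\Gamma/B^\gamma)^j.
\end{equation}
The sum over $j$ is $o(1)$ by \eqref{eq:params}, and $S=o(1)$. Integrating \eqref{eq:f} therefore gives \eqref{eq:elastic}.

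For $s'\in I_i$, one has $|\partial_xw|\le C\Gamma^i(|w|+\Gamma^{3i})$. Hence $|w(s',x')|\le2|w(s',x)|+1$ whenever $|x'-x|\le C\omega_i$. Trace a characteristic of $Y$ backwards from $(s,x)$, including a possible reflection at the rig. While its phase is in $I_i$, it stays within $C\omega_i$ of $x$. The integral of $|w|$ along it is thus at most $1+2\int_0^s|w(s',x)|\dd s'$.

Along the same characteristic $|f|\le C\Gamma^{j\wedge k}$, because its position is at most $x_{k+1}$ when $i>k$. The integral of $(1+|f|)(1+|Y|)$ along it is $o(1)$. The remaining bounds in \eqref{eq:crude} now follow from \eqref{eq:u} and \eqref{eq:Y}, and they imply \eqref{eq:wred}.

Finally, \eqref{eq:data}, \eqref{eq:wred} and Gr\"onwall's inequality give $|w|\le\exp(C\Gamma^j)$ on $I_j$. Since $\Gamma<3$, $\delta_j\exp(C\Gamma^j)\le\omega_j$.
\end{proof}

In particular, $m_j(x_j)\le M_j+1$, and $m_j(x_j)\ge M_j$ if $s_{j+1}\le\bar s$.

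The following notation refers to a given bend $Z_k$:
\[
\tau\triangleq\int_{x_{k-1}}^x|\kappa|,\qquad W\triangleq(-1)^kw,\qquad\varphi\triangleq(-1)^kf,\qquad
A\triangleq\int_0^sW_+\dd s',\qquad F\triangleq\int_0^sW_-\dd s'.
\]
Here $A$ and $F$ are the \emph{active} and the \emph{frozen} mass. Lemma~\ref{lem:red} gives
\begin{gather}
\partial_xW=2|\kappa|\varphi W_++O\bigl(\Gamma^{3(j\wedge k)}\bigr),\qquad
\varphi=F-A+o(1)(1+F+A),\label{eq:W}\\
\partial_xF=o(1),\qquad
\partial_xA=|\kappa|\Bigl(2\int_0^sF\dd A-A^2+o(1)(1+F+A)A\Bigr)+o(1),\label{eq:A}
\end{gather}
where $\mathrm{d}A=W_+\dd s'$. Outside the bends, the masses of both signs have derivative $o(1)$.

Suppose that $F(s,\cdot)\le\Phi$ on $Z_k$, with $\Phi\ge1$. Then
\[
\partial_xA\le|\kappa|A\bigl((2+o(1))\Phi-(1-o(1))A\bigr)+o(1).
\]
The right-hand side decreases in $A$ above the equilibrium of this logistic equation. Comparison therefore gives the two bounds
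\begin{equation}\label{eq:logistic}
A(s,x)\le\max\bigl\{A(s,x_{k-1}),(2+o(1))\Phi\bigr\}+k^{-2},\qquad
A(s,x)\le\frac{(2+o(1))\Phi}{1-\eu^{-2\Phi\tau}}.
\end{equation}

\subsubsection{Old and new pulses}

In $Z_k$, let $\Ao(x)\triangleq A(s_{k-1},x)$ be the active mass in the pulses of index at most $k-2$. By itself, \eqref{eq:logistic} would allow the remains of these pulses to double in each bend and overtake $M_k$. The next lemma uses the weak bends to reduce their growth rate to $\lambda<\Lambda$.

\begin{lemma}[Remains of the old pulses]\label{lem:old}
On every bend $Z_k$,
\begin{equation}\label{eq:old}
F(s_{k-1},x)\le R_{k-1}+1,\qquad
\Ao(x)\le\min\bigl\{(1+o(1))M_{k-2},\ 2R_k+2/\tau\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $D_k$ be the value of $\Ao$ at the end of $Z_k$. Then $D_{J+1}=0$; put also $D_J\triangleq0$. It is first shown by induction that $D_k\le R_k$.

Write $R\triangleq R_{k-1}$. On $Z_k$,
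\[
F(s_{k-1},x)\le D_{k-1}+\check m_{k-2}(x_{k-1})+o(1)\le R+1.
\]
The second bound in \eqref{eq:logistic} and $\Theta_k\ge10/R$ give $D_k\le2.001R$. This suffices unless $4\mid k$.

Let $4\mid k$, so that $\Theta_k=10/R$ and $\Theta_{k-1}\ge20/R$. Choose $s_*\le s_{k-1}$ so that the mass of sign $(-1)^k$ in $[0,s_*]$ equals $R/4$ at $x_{k-2}$. If there is no such phase, put $s_*\triangleq s_{k-1}$. This mass is frozen in $Z_{k-1}$. By \eqref{eq:logistic} in that bend, the mass of the opposite sign in $[0,s_*]$ is at most $0.55R$ at $x_{k-1}$. Thus
\[
F(s_*,x)\le0.6R\quad\text{on }Z_k.
\]
If $s_*=s_{k-1}$, then \eqref{eq:logistic} gives $D_k\le1.3R$.

Otherwise $A(s_*,x_{k-1})=R/4+o(1)$. Dropping the nonnegative integral in \eqref{eq:A} shows that
\[
\frac{A(s_*,x)}{R}\ge\frac1{4+R\tau}-o(1)\ge\frac1{15}\quad\text{on }Z_k.
\]
This part of the active mass lies behind a frozen mass of at most $0.6R$. Consequently
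\[
\int_0^{s_{k-1}}F\dd A\le(R+1)\Ao-0.4R^2/15,
\]
and $z\triangleq\Ao/R$ satisfies
\[
\partial_xz\le R|\kappa|\Bigl((2+o(1))z-(1-o(1))z^2-\frac1{20}\Bigr)+o(1).
\]
Regardless of its initial value, comparison with this Riccati equation gives
\[
z(x_k)\le1+\sqrt{0.95}\,\coth\bigl(10\sqrt{0.95}\bigr)+o(1)<1.99.
\]
This completes the induction and proves the bound on $F$.

The bound $\Ao\le2R_k+2/\tau$ follows from \eqref{eq:logistic} and $(1-\eu^{-y})^{-1}\le1+1/y$. For $k\ge J+2$, the mass $\Ao$ was frozen in $Z_{k-1}$, so $\Ao(x_{k-1})\le D_{k-2}+M_{k-2}+2$. The first bound in \eqref{eq:logistic} then gives the remaining estimate.
\end{proof}

\begin{lemma}[Amplification of the new pulse]\label{lem:new}
Let $k>J$ and $s_k\le\bar s$. On $Z_k$,
\begin{equation}\label{eq:new}
m_k\le2M_k\eu^{-cM_k(\Theta_k-\tau)}+\omega_k^{1/2},\qquad
G_k\triangleq2M_{k-1}-2\Ao-m_k\asymp M_k.
\end{equation}
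For $s\ge s_k$, one has $A+F\le CM_k$ and
\begin{equation}\label{eq:gain}
\varphi\ge M_k/5-m_k,\qquad\text{where}\quad\int_{Z_k}|\kappa|m_k\dd x\le C.
\end{equation}
\end{lemma}

\begin{proof}
For $s\ge s_k$, \eqref{eq:H} and \eqref{eq:old} give $F=M_{k-1}+O(R_k)$ and $A\le\Ao+m_k+1$. Integrating \eqref{eq:W} over $I_k$ yields
\[
m_k'=|\kappa|m_k\bigl(G_k+o(1)(M_k+m_k)\bigr)+O(\omega_k^{1/2}).
\]
Solve backwards from $m_k(x_k)\le M_k+1$. For $\tau\ge\Theta_k/2$, \eqref{eq:old} gives $\Ao=O(R_k)$. As long as $m_k\le M_k+2$, it follows that $G_k\ge(2-\Lambda-o(1))M_{k-1}$. The equation then preserves $m_k<M_k+2$ and gives \eqref{eq:new} in this range. In particular, $m_k=o(1)$ at $\tau=\Theta_k/2$, by \eqref{eq:Theta}.

For smaller $\tau$, as long as $m_k\le1$, one has $G_k\ge2M_{k-1}-(2+o(1))M_{k-2}\ge cM_k$. So \eqref{eq:new} extends to the whole bend. Finally, \eqref{eq:gain} follows from \eqref{eq:W}, \eqref{eq:new} and $M_{k-1}-M_{k-2}\ge0.24M_k$.
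\end{proof}

\subsubsection{Closing the bootstrap}

\begin{lemma}\label{lem:close}
All bounds in \eqref{eq:H} hold with their right-hand sides halved. Moreover,
\begin{equation}\label{eq:small}
|w(s,x)|\le C\Gamma^{3k}\qquad\text{for }x\le x_k\text{ and }s\ge s_{k+5}.
\end{equation}
\end{lemma}

\begin{proof}
The bound on $Y$ was improved in Lemma~\ref{lem:red}, and the ramp of $I_j$ has mass at most $\omega_j$.

\emph{Step 1: upstream of $x_j$.}
Let $s\ge s_k$, and let $x'\le x$ lie in $Z_k$. By \eqref{eq:W} and \eqref{eq:gain},
\begin{equation}\label{eq:back}
\begin{aligned}
W_+(s,x')&\le C\eu^{-M_k(\tau(x)-\tau(x'))/3}\,W_+(s,x)+C\Gamma^{3k},\\
W_-(s,x')&\le W_-(s,x)+C\Gamma^{3k}.
\end{aligned}
\end{equation}
On $[0,x_J]$, $\partial_xw=O(\Gamma^{3J})$. Apply these bounds to a phase in the core of $I_j$, starting from \eqref{eq:data}. They give $((-1)^jw)_-\le C^j$ for $x\le x_j$. If $j>J$, they also give
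\[
|w|\le C^j\bigl(1+\omega_j^{-1}\eu^{-M_j\Theta_j/3}\bigr)\quad\text{for }x\le x_{j-1}.
\]
After integration over the core, \eqref{eq:Theta} yields $\check m_j\le2^{-j-1}$ for $x\le x_j$, and $m_j\le2^{-j-1}$ for $x\le x_{j-1}$.

\emph{Step 2: proof of \eqref{eq:small}.}
Let $s\in I_j$ and $h_k\triangleq|w(s,x_k)|$. Across a complete bend, the factor multiplying $W_+$ in \eqref{eq:back} is at most one. Hence $h_k\le CM_j/\omega_j$ for $k<j$. Across a strong bend $Z_k$, the factor is at most $\omega_{k+8}^2$, because $B<\Lambda\varrho$. Any four consecutive bends include a strong bend of each sign. Therefore
\[
h_k\le\omega_{k+8}^2\,h_{k+4}+C\Gamma^{3k},\qquad J\le k\le j-5.
\]
This gives $h_k\le C\Gamma^{3k}$ first for $j-8\le k\le j-5$, and then for all smaller $k$. The intermediate values of $x$ are covered by \eqref{eq:back}.

\emph{Step 3: the core keeps its sign downstream of $x_j$.}
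Let $s$ be in the core of $I_j$. In $Z_k$ with $k\ge j+2$, Lemmas~\ref{lem:red} and~\ref{lem:old} give $|f|\le C\min\{\Gamma^j,\lambda^k+1/\tau\}$. Hence
\begin{align*}
E_j\triangleq\sum_{k\ge j+2}\int_{Z_k}|\kappa f|\dd x
&\le C\sum_k\Bigl(\varrho^k\min\{\Gamma^j,\lambda^k\}+\log(1+\Gamma^j\varrho^k)\Bigr)\\
&\le C\bigl(\Gamma\varrho^{\log\Gamma/\log\lambda}\bigr)^j+Cj^2=o(B^j).
\end{align*}
The first sum was split at $\lambda^k=\Gamma^j$, using $\varrho<1<\varrho\lambda$, and the last step is \eqref{eq:params}. While $(-1)^jw>0$, the first term of \eqref{eq:wred} vanishes in $Z_{j+1}$. It follows that
\[
(-1)^jw(s,x)\ge M_j\omega_j^{-1}\eu^{-2E_j}-C\Gamma^{3j}>0\qquad\text{for }x\ge x_j.
\]
Thus only the ramp contributes to $\check m_j$ there.

\emph{Step 4: the bound on $m_j$.}
Let $Q_j(x)$ be the mass of sign $(-1)^j$ in $[0,s_{j+1}]$, and put $Q_i\triangleq0$ for $i<J$. Suppose inductively that $Q_i\le\Gamma^i/2$ for $i<j$. For $x\le x_j$, Step~1 and \eqref{eq:new} give $Q_j\le\Gamma^{j-2}/2+2M_j+2$. In every later bend in which $Q_j$ is active, \eqref{eq:logistic} applies with $\Phi=\Gamma^{j-1}/2+1$. Elsewhere $Q_j'\le1$. Since $\Lambda<2<\Gamma$,
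\[
m_j\le Q_j\le\max\bigl\{\Gamma^{j-2}/2+2M_j+2,\ (1+o(1))\Gamma^{j-1}\bigr\}+L\le\Gamma^j/2.\qedhere
\]
\end{proof}

Near any given $\bar s<S$, only finitely many of the conditions \eqref{eq:H} are nontrivial, and the quantities in them depend continuously on $\bar s$, uniformly in $x$. By Lemmas~\ref{lem:red} and~\ref{lem:close}, the solution therefore exists for all $s<S$ and satisfies every estimate above.

\subsubsection{Continuity of the input}

The trace $(w+u)(s,0)$ is bounded by \eqref{eq:crude} and \eqref{eq:small}. It remains to exclude oscillation as $s\uparrow S$. The idea is that two different limiting values would separate, as $x$ increases, faster than \eqref{eq:small} allows.

\begin{lemma}\label{lem:cont}
The function $(w+u)(s,0)$ has a limit as $s\uparrow S$.
\end{lemma}

\begin{proof}
\emph{Step 1: the contact threshold in a weak bend.}
Let $Z_k$ be weak, let $s\ge s_{k+1}$, and put $\eta\triangleq(-1)^k\zeta$. Then $N=(2|\kappa|(W-\eta)+b)_+$. It is claimed that, on $Z_k$,
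\begin{equation}\label{eq:eta}
2\eta=|\kappa|\Bigl[(G_k+o(M_k))m_k-(1+o(1))(\Ao)^2+O(R_k\Ao)\Bigr]+O(M_k).
\end{equation}

By Lemmas~\ref{lem:red} and~\ref{lem:new}, $Y_i=O(M_k)$. Integrating \eqref{eq:u} as in Lemma~\ref{lem:red} gives
\[
\zeta(s,x)=\int_0^s\bigl[(\kappa w)_-f\bigr](s',x')\dd s'+O(M_k),\qquad x'\triangleq x+\frac{s-s'}2.
\]
The intervals $I_i$ with $i\le k/4$ contribute $O(\Gamma^{k/2})=O(M_k)$. For the other phases, $x'-x\le h\triangleq C\exp(-B^{k/4})$, and $h\Gamma^{5k}=o(1)$. By \eqref{eq:wred}, shifting $x$ by at most $h$ changes $w$, at any phase, by at most $Ch\Gamma^{3k}(1+|w|)$. So $(\kappa w)_-$ may be evaluated at $x$ instead of $x'$, at a total cost $o(1)$. Also, by \eqref{eq:elastic},
\[
(-1)^kf(s',x')=F-A+o(1)(1+F+A),
\]
with $F$ and $A$ evaluated at $(s',x)$. Therefore
\[
\eta=|\kappa|\int_0^s\bigl(F-A+o(1)(1+F+A)\bigr)\dd A+O(M_k).
\]
The phases in $[0,s_{k-1}]$ and in $I_k$ give the bracket in \eqref{eq:eta}. The remaining active mass is at most one. This proves the claim.

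Put $H\triangleq k^2M_k$. Since the bend is weak, $|\kappa|R_k^2\le Ck^2R_k=o(H)$. By \eqref{eq:new}, $m_k\le1$ for $\tau\le2\Theta_k/3$. Let $\mathcal E$ denote the sum of $|bf|$ and the modulus of the $O$-term in \eqref{eq:w}. There are a constant $c_*>0$ and a number $\nu=o(1)$, independent of $k$ and with $\nu\ge1/J$, such that
\begin{enumerate}
\item[(a)] $\eta\le-c_*H$ for $1/M_k\le\tau\le2/M_k$;
\item[(b)] $\eta\ge-\nu H$ for $\tau\ge\Theta_k/3$, and $\eta\le\nu H$ for $\Theta_k/3\le\tau\le2\Theta_k/3$;
\item[(c)] $\int_{Z_k}\mathcal E\dd x\le\nu H$.
\end{enumerate}
For (a), $\Ao$ starts above $M_{k-2}-1$, so \eqref{eq:A} gives $\Ao\ge cM_k$ for $\tau\le2/M_k$. Since $|\kappa|$ is nondecreasing on the first half of the bend, $|\kappa|\ge k^2\tau\ge k^2/M_k$ in the stated range. Now apply \eqref{eq:eta}. For (b), use \eqref{eq:eta} with $\Ao=O(R_k)$ and $G_k\asymp M_k$. For (c), \eqref{eq:old} and \eqref{eq:gain} give $\int_{Z_k}|\kappa|((\Ao)^2+R_k^2+M_km_k)\dd x\le CM_k$. Hence $\int_{Z_k}\mathcal E\dd x\le CM_k=o(H)$.

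\emph{Step 2: limiting profiles.}
On compact subsets of $[0,x_\infty)$, the sources in \eqref{eq:u}--\eqref{eq:f}, integrated along characteristics over $s\ge s_j$, tend uniformly to zero as $j\to\infty$. This follows from \eqref{eq:H}, \eqref{eq:slip} and the proof of Lemma~\ref{lem:red}. Hence $Y$ and $f$ extend continuously to $s=S$, where \eqref{eq:gain} and (a)--(c) still hold.

By continuous dependence and \eqref{eq:small}, each limit point of $w(s,0)$ is the initial value of a solution of \eqref{eq:w} at $s=S$ that satisfies $|w|\le C\Gamma^{3k}$ on every $Z_k$. Call such a solution \emph{moderate}. It suffices to show that there is only one.

\emph{Step 3: moderate solutions are amplified.}
Consider a moderate solution in a weak bend. For $\tau\le2\Theta_k/3$, one has $\varphi\ge M_k/6$, and thus
\begin{equation}\label{eq:lower}
\partial_xW\ge\tfrac13M_k|\kappa|(W-\eta)_+-\mathcal E.
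\end{equation}
If $W\ge3\nu H$ at $\tau=\Theta_k/3$, then (b), (c) and \eqref{eq:lower} give $W\ge\nu H\eu^{M_k\Theta_k/9}$ at $\tau=2\Theta_k/3$. By \eqref{eq:Theta}, this exceeds $C\Gamma^{3k}$. Hence
\begin{equation}\label{eq:third}
W\le3\nu H\quad\text{at }\tau=\Theta_k/3.
\end{equation}

Suppose next that $W(x_{k-1})\ge-c_*H/10$. By \eqref{eq:lower} and (c), $W\ge-c_*H/5$ up to $\tau=\Theta_k/3$. By (a), the first term of \eqref{eq:lower} then contributes at least $4c_*H/15$. This gives $W\ge(c_*/6-\nu)H$ at $\tau=\Theta_k/3$, contrary to \eqref{eq:third}. So $W\le-c_*H/10$ at the entrance of every weak bend.

Now let $k\equiv3\pmod4$. The bend $Z_{k+1}$ is also weak and has the opposite sign convention. Thus $W(x_k)\ge c_*H/10$ in the notation of $Z_k$. For $\tau\ge\Theta_k/3$, (b) gives
\[
\partial_xW\le2|\kappa|\varphi_+\mathbf 1_{\{N>0\}}(W+\nu H)_++\mathcal E.
\]
Gr\"onwall's inequality, (c) and \eqref{eq:third} therefore imply
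\begin{equation}\label{eq:expand}
\exp\Bigl(\int_{Z_k}2|\kappa|\varphi_+\mathbf 1_{\{N>0\}}\dd x\Bigr)\ge\frac{c_*}{50\nu}.
\end{equation}

\emph{Step 4: uniqueness.}
Two distinct moderate solutions never meet, and their distance $d(x)>0$ satisfies $d'=2|\kappa|\varphi\vartheta d$ in each bend, with $0\le\vartheta(x)\le1$. Moreover, $\vartheta=1$ wherever the solution with the smaller $W$ has $N>0$, since both loads are then positive. By \eqref{eq:gain}, $\int_{Z_k}|\kappa|\varphi_-\dd x\le C$ in every bend. Together with \eqref{eq:expand}, this shows that $d$ is multiplied by at least $c/\nu>\Gamma^{13}$ across any four consecutive bends. This contradicts $d(x_k)\le C\Gamma^{3k}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $J$ so large that the preceding lemmas hold, $\theta$ lies in the given neighbourhood, and $S+x_\infty<L$. Define $v_{\rm rig}(t)\triangleq(w+u)(t,0)$ for $t<S$, and extend it by its limit for $t\ge S$. By Lemma~\ref{lem:cont}, it is bounded and continuous. It vanishes at $t=0$.

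The constructed solution vanishes on $s=0$, so it can be extended by zero to $t\le x$. It then solves the original problem, with zero initial state and input $v_{\rm rig}$, on the set $\{t-x<S,\ t+x\le2L\}$. This set contains the backward characteristics of each of its points, and the bit is at rest in it. By uniqueness on domains of dependence, the constructed solution agrees there with the maximal one for $t<t_{\max}$.

For $s$ in the core of $I_j$, one has $|w(s,x_j)|=M_j/\omega_j$, which tends to infinity with $j$. The corresponding times are below $S+x_\infty$. Hence $t_{\max}\le S+x_\infty<L$. The velocity is unbounded by the observation following the proof of Theorem~\ref{thm:global}.
\end{proof}

\subsection{Blow-up under the affine load}\label{app:affine}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Where $\theta'$ is constant, differentiating \eqref{eq:load} shows that $n_0$ is constant. Choose $\varsigma=\pm1/2$ with $\varsigma\theta'>0$. Seek a solution depending only on $\xi=t-\varsigma x+{\rm const}$, with $e=-\varsigma v$ and $e_\iota=-\varsigma v_\iota$ for $\iota={\rm p,a}$. With $\phi\triangleq-f$ and $\alpha\triangleq4\varsigma\theta'/3>0$, the equations reduce to
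\begin{align*}
v'&=\bigl(\alpha(v+r_{\rm p}v_{\rm p}-r_{\rm a}v_{\rm a})-\tfrac43n_0\bigr)\phi+\tfrac43\textstyle\sum_\iota a_\iota(v_\iota-K_\iota v),
&v_\iota'&=-\frac{d_\iota(v_\iota-K_\iota v)}{1-c_{\rm f}^2/4},\\
\phi'&=v-\frac{|v|_\varepsilon}{\mu(v)}\phi-\textstyle\sum_l\beta_l(\phi+y_l),
&y_l'&=-\frac{\phi+y_l}{T_l}.
\end{align*}
Define $\psi>0$ by
\[
\psi(v)^2\triangleq\min_{0\le r\le v}\Bigl(\frac{\mu(r)^2}{16}+\frac{v-r}{8\alpha}\Bigr).
\]
Then $\psi\le\mu/4$, $\psi(v)=O(\sqrt v)$ for large $v$, and $\psi(v+h)^2\le\psi(v)^2+h/(8\alpha)$ for $h\ge0$. Since $\mu$ is nondecreasing,
\[
\psi(v)\ge\tfrac14\min\bigl\{\mu(v/2),\sqrt{v/\alpha}\bigr\}.
\]
Consequently $\psi\to\infty$ and $\int_1^\infty\mathrm{d}v/(v\psi(v))<\infty$.

For small $\delta>0$ and then large $V$, consider the open set
\[
v>V,\qquad|v_\iota|<\delta v,\qquad y_l<0,\qquad\phi>\psi(v).
\]
On its closure, $\alpha v\phi/2\le v'\le2\alpha v\phi$ and $|v_\iota'|\le Cv<\delta v'$. Also $y_l'<0$ where $y_l=0$. Where $\phi=\psi(v)$, one has $\phi'\ge v/2-C\psi\ge v/4$. There $\phi^2$ increases at rate at least $v\psi/2$, whereas $\psi(v)^2$ increases at rate at most $v\psi/4$. The set is therefore forward invariant.

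A trajectory starting in it at $\xi=0$ satisfies $v'\ge\alpha v\psi(v)/2$, and its other components remain bounded as long as $v$ does. Thus $v\to\infty$ at some
\[
\xi_*\le\frac2\alpha\int_V^\infty\frac{\mathrm{d}v}{v\psi(v)},
\]
which is arbitrarily small for large $V$.

Choose $x_0$ and $V$ so that $[x_0-\xi_*,x_0+\xi_*]$ lies in the bend. For $|x-x_0|\le\xi_*/2$, take as initial state the profile at $\xi=\xi_*/2-\varsigma(x-x_0)$, and extend it to a $C^1$ function supported in the bend. All characteristic speeds have modulus at most one. Hence, for as long as it exists, the solution equals the travelling wave in the triangle $|x-x_0|\le\xi_*/2-t$. The velocity of that wave at $x_0$ tends to infinity as $t\uparrow\xi_*/2$, so $t_{\max}\le\xi_*/2$.
\end{proof}

\end{document}
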